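\documentclass[a4paper]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calT}{\mathcal{T}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sort}{sort}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\title{A short proof of the stability of sorting based embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
    Let a finite group act unitarily on a finite-dimensional real inner product space, and let $\gamma$ be obtained by sorting finitely many coorbits and applying an arbitrary linear map. Balan, Tsoukanis and Wellershoff proved that $\gamma$ is bi-Lipschitz in the quotient metric precisely when it separates orbits.

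    We give a short, self-contained proof. If the lower Lipschitz bound fails, we choose a sequence of pairs witnessing this in a subspace of least dimension. One orthogonal projection then shows that orbit separation fails too. No analysis of ties, polyhedral geometry or compactness argument is needed.
\end{abstract}

\section{Introduction}

When the data of a learning problem matter only up to the action of a group, they are often passed through a fixed invariant map before training. Such a map should keep different orbits apart and should roughly preserve the distances between them.

To make this precise, let $V$ be a real inner product space of dimension $d \in \bbN$ on which a finite group $G$ acts unitarily. Write $v \sim w$ if $v$ and $w$ lie in the same orbit, and set $\dist(v,w) := \min_{g \in G} \norm{v - gw}_V$. Three properties of a map $h : V \to \bbR^D$ are of interest:
\begin{enumerate}
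    \item \emph{Invariance.} If $v \sim w$, then $h(v) = h(w)$.
    \item \emph{Orbit separation.} If $h(v) = h(w)$, then $v \sim w$.
    \item \emph{Bi-Lipschitz condition.} For some $0 < c \leq C$ and all $v,w \in V$,
    \begin{equation}\label{eq:bilip}
        c \dist(v,w) \leq \norm{h(v) - h(w)}_2 \leq C \dist(v,w).
    \end{equation}
\end{enumerate}
The third property implies the first two. This note concerns a class of maps for which the converse holds.

\subsection{Sorting-based embeddings}

Write $G = \{g_1,\dots,g_M\}$. The \emph{coorbit} of $v \in V$ with respect to $\phi \in V$ is the vector $\kappa_\phi v := (\langle v, g_i \phi \rangle_V)_{i=1}^M$. Given any $\Phi = (\phi_\ell)_{\ell=1}^N \in V^N$ and any linear map $\alpha : \bbR^{M \times N} \to \bbR^D$, the associated \emph{sorting based embedding} is
\begin{equation*}
    \gamma := \alpha \circ \beta_\Phi : V \to \bbR^D, \qquad
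    \beta_\Phi(v) := \begin{pmatrix} \sort(\kappa_{\phi_1} v) & \dots & \sort(\kappa_{\phi_N} v) \end{pmatrix},
\end{equation*}
where $\sort$ lists the entries of a vector in decreasing order.

This family includes the permutation invariant embeddings of Balan, Haghani and Singh \cite{BHS} and of Dym and Gortler \cite{DG}, as well as the max filter banks of Cahill, Iverson, Mixon and Packer \cite{CIMP}. Balan and Tsoukanis \cite{BT} showed that orbit separation implies inequality~\eqref{eq:bilip} when $\alpha$ is a coordinate projection. Balan, Tsoukanis and Wellershoff \cite{BTW} extended this to every $\alpha$. Their proof first studies how sorting permutations and stabilisers behave under nested perturbations \cite[Lemmas~18--22]{BTW}. It then builds, one vector at a time, an orthogonal basis at whose partial sums the local lower Lipschitz constant vanishes \cite[Lemmas~25--27]{BTW}.

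The simplest earlier proof that we know is due to Sverdlov, Davidson, Dym and Amir \cite{SDDA} (cf.~\cite{AD} for multisets), and is written out for finite groups by Tsoukanis \cite[Theorem~1.2]{T}. It rests on \cite[Lemma~3.4]{SDDA}: two non-negative piecewise linear functions with the same zeros on a compact polytope are bounded by constant multiples of each other. To apply this lemma, one replaces the Euclidean norms by $\ell^1$ norms and cuts a cube in $V \times V$ into polytopes on which both $\norm{\gamma(v) - \gamma(w)}_1$ and $\min_g \norm{v - gw}_1$ are linear. The lemma itself comes down to writing each piece as the convex hull of its finitely many vertices and comparing the functions there. A further proof in \cite[Section~5]{T} shows in addition that the optimal lower constant is attained.

The result can also be deduced from the theory of error bounds, which goes back to Hoffman \cite{H} and Robinson \cite{R}. By \cite[Corollary~1]{D}, the function $\norm{\gamma(v) - \gamma(w)}_1$ dominates a positive multiple of the distance to its zero set, and that distance is $\dist(v,w)/\sqrt{2}$ if $\gamma$ separates orbits. On this route, the work is done by Hoffman's theorem on linear inequalities and a min-max representation of piecewise linear functions.

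\subsection{Results}

We give a new proof of the main theorem of \cite{BTW}, in its full generality and without using any of the results above.

\begin{theorem}[{\cite[Theorem~1]{BTW}}]\label{thm:main}
    For every $\Phi \in V^N$ and every linear $\alpha : \bbR^{M \times N} \to \bbR^D$, orbit separation and the bi-Lipschitz condition~\eqref{eq:bilip} are equivalent for $\gamma = \alpha \circ \beta_\Phi$.
\end{theorem}

Like \cite{BT,BTW}, we start from a rescaled sequence of pairs along which the lower bound fails, and we argue by dimension. Like \cite{SDDA}, we work in $V \times V$ and rely on $\gamma$ having finitely many linear pieces. The idea of moving an approximate solution to a nearby exact one is that of Hoffman's theorem \cite{H}, but we need it only for linear \emph{equations}, where it is immediate (Lemma~\ref{lem:projection}).

The step that we believe to be new is to choose the sequence in a subspace of least dimension. This makes it unnecessary to know \emph{where} each linear piece of $\gamma$ is valid. As a result, the perturbation lemmas of \cite{BTW} drop out, and so do the change of norms, the subdivision and the vertex description of polytopes in \cite{SDDA,T}. What remains is the pigeonhole principle and one orthogonal projection.

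\subsection{Examples}

The proof uses only the properties of $\gamma$ listed in Proposition~\ref{prop:basic}. It therefore applies unchanged to every invariant, positively homogeneous Lipschitz map with finitely many linear pieces, such as an invariant ReLU network without biases (cf.~\cite[Theorem~1.2]{T}). Affine pieces would not suffice \cite[Remark~6]{BTW}, and finiteness cannot be dropped either.

\begin{example}[Finiteness is needed]
    Let $G$ be trivial and $V = \bbR^2$, and set $h(x,y) := (x, y^3/(x^2+y^2))$ with $h(0,0) := (0,0)$. This map is positively homogeneous. It is Lipschitz because it is continuous and has bounded derivative off the origin, and it is injective because its second entry is strictly increasing in $y$. However, the points $(n,1)$ and $(n,0)$ are at distance one, while their images are at distance $1/(n^2+1)$.
\end{example}

\section{Preliminaries for the proof of \texorpdfstring{Theorem~\ref{thm:main}}{the main theorem}}

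We first record some standard facts about $\gamma$ (cf.~\cite[Proposition~23]{BTW} for the second).

\begin{proposition}[Basic properties]\label{prop:basic}
    The following hold.
    \begin{enumerate}
        \item The map $\gamma$ is invariant, and $\gamma(tv) = t\gamma(v)$ for all $t > 0$ and $v \in V$.
        \item There is $C > 0$ such that $\norm{\gamma(v) - \gamma(w)}_2 \leq C \dist(v,w)$ for all $v,w \in V$.
        \item There is a finite set $\calL$ of linear maps $V \to \bbR^D$ such that, for each $v \in V$, we have $\gamma(v) = Lv$ for some $L \in \calL$.
    \end{enumerate}
\end{proposition}

\begin{proof}
    1. Replacing $v$ by $gv$ permutes the entries of each coorbit, and sorting commutes with multiplication by $t > 0$.

    2. Sorting preserves norms, and $\langle \sort(x), \sort(y) \rangle \geq \langle x, y \rangle$ by the rearrangement inequality. Hence $\norm{\sort(x) - \sort(y)}_2 \leq \norm{x-y}_2$. As $\alpha$ and the $\kappa_{\phi_\ell}$ are linear, $\norm{\gamma(v) - \gamma(w)}_2 \leq C \norm{v-w}_V$ for some $C > 0$. Now replace $w$ by $gw$ and minimise over $g \in G$.

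    3. Take the maps $v \mapsto \alpha \begin{pmatrix} \sigma_1 \kappa_{\phi_1} v & \dots & \sigma_N \kappa_{\phi_N} v \end{pmatrix}$, where $\sigma_1,\dots,\sigma_N$ range over the $M \times M$ permutation matrices.
\end{proof}

We also need one fact from linear algebra.

\begin{lemma}[Projection onto a kernel]\label{lem:projection}
    Let $T : W \to \bbR^D$ be a linear map on a finite-dimensional inner product space, and let $P$ be the orthogonal projection of $W$ onto $\ker T$. If $z_n \in W$ and $Tz_n \to 0$, then $z_n - Pz_n \to 0$.
\end{lemma}

\begin{proof}
    The restriction of $T$ to $(\ker T)^\perp$ is a linear bijection onto $T(W)$. Its inverse is linear, hence continuous, and sends $Tz_n$ to $z_n - Pz_n$.
\end{proof}

\section{The proof of \texorpdfstring{Theorem~\ref{thm:main}}{the main theorem}}

Give $V \times V$ the product inner product and, for $z = (v,w)$, write
\begin{equation*}
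    \Gamma(z) := \gamma(v) - \gamma(w), \qquad \dist(z) := \dist(v,w).
\end{equation*}
Both maps are positively homogeneous and Lipschitz on all of $V \times V$. For $\Gamma$, this follows from Proposition~\ref{prop:basic}. For $\dist$, it holds because each of the finitely many functions $\norm{v - gw}_V$ has these properties.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
    The upper bound in \eqref{eq:bilip} always holds by Proposition~\ref{prop:basic}, and the lower bound clearly implies orbit separation. So suppose that the lower bound fails for every $c > 0$. We show that $\gamma$ does not separate orbits.

    Call a sequence $(z_n)$ in $V \times V$ \emph{collapsing} if
    \begin{equation*}
        \dist(z_n) \to 1 \qquad \text{and} \qquad \Gamma(z_n) \to 0.
    \end{equation*}
    Such sequences exist: pick $z_n$ with $\norm{\Gamma(z_n)}_2 < \dist(z_n)/n$ and divide it by $\dist(z_n)$. Among the linear subspaces of $V \times V$ that contain a collapsing sequence, let $W$ be one of least dimension, and let $z_n = (v_n,w_n)$ be a collapsing sequence in $W$.

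    Since $\calL$ is finite, we may pass to a subsequence along which $\gamma(v_n) = Lv_n$ and $\gamma(w_n) = L'w_n$ for fixed $L,L' \in \calL$. The linear map $T : W \to \bbR^D$, $T(v,w) := Lv - L'w$, then satisfies
    \begin{equation*}
        Tz_n = \Gamma(z_n) \to 0.
    \end{equation*}
    Let $P$ be the orthogonal projection of $W$ onto $\ker T$. By Lemma~\ref{lem:projection}, we have $z_n - Pz_n \to 0$. As $\dist$ and $\Gamma$ are Lipschitz, $(Pz_n)$ is collapsing too. It lies in $\ker T \subseteq W$, so the minimality of $W$ forces $\ker T = W$.

    Thus $\gamma(v_n) - \gamma(w_n) = Tz_n = 0$ for all $n$, although $\dist(v_n,w_n) \to 1$. Hence $\gamma$ does not separate orbits.
\end{proof}

\begin{remark}
    The sequence $(z_n)$ need not be bounded, and the projection may well change the order of the entries of the coorbits, so that $\Gamma(Pz_n) \neq TPz_n$. Neither matters: the global Lipschitz bounds are all that is used to pass from $z_n$ to $Pz_n$.
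\end{remark}

The proof is complete. We close by noting that the same projection also yields a value for $c$.

\begin{remark}[An explicit constant]
    Suppose that $\gamma$ separates orbits. Let $\calT$ be the finite set of maps $(v,w) \mapsto Lv - L'w$ with $L,L' \in \calL$. Let $s > 0$ be the smallest non-zero singular value of the restrictions $T|_W$, where $T \in \calT$ and $W$ is either $V \times V$ or an intersection of kernels of members of $\calT$. Put $q := 1 + \sqrt{2}\,C/s$.

    Start from any $z_0 \in W_0 := V \times V$. As long as $\Gamma(z_k) \neq 0$, choose $T_k \in \calT$ with $\Gamma(z_k) = T_k z_k$, and let $z_{k+1}$ be the orthogonal projection of $z_k$ onto $W_{k+1} := W_k \cap \ker T_k$. The dimension drops at every step, so after at most $2d$ steps we reach a zero of $\Gamma$, which is also a zero of $\dist$. We have $\norm{z_k - z_{k+1}} \leq \norm{\Gamma(z_k)}_2/s$. Since $\Gamma$ is $\sqrt{2}\,C$-Lipschitz, this gives $\norm{\Gamma(z_{k+1})}_2 \leq q \norm{\Gamma(z_k)}_2$. Since $\dist$ is $\sqrt{2}$-Lipschitz,
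    \begin{equation*}
        \dist(z_0) \leq \frac{\sqrt{2}}{s} \sum_{k=0}^{2d-1} q^k \norm{\Gamma(z_0)}_2 = \frac{q^{2d} - 1}{C} \norm{\Gamma(z_0)}_2.
    \end{equation*}
    So inequality~\eqref{eq:bilip} holds with $c = C/(q^{2d} - 1)$. This value is crude; estimates adapted to particular groups and templates are given in \cite{DWTLB,T}.
\end{remark}

\end{document}
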